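# Static Stabilizing Policies for Convex Parametric Uncertainty without a Common Lyapunov Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies when one memoryless, time-invariant policy stabilizes a continuous-time system for every value of a constant unknown parameter. We consider real-analytic dynamics that are affine in a parameter from a compact convex set, with a known constant input matrix and $m\ge2$ unconstrained inputs. We assume accessibility, a controllable linearization, and a rank condition at the forced equilibria. We prove that any smooth control Lyapunov function that is scheduled on the unmatched parameters and nondegenerate at the origin can be converted into a single locally Lipschitz state feedback. This feedback does not know the parameter, yet it globally stabilizes every plant at the same certified rate. In particular, every compact convex set of matrices $A$ with $(A,B)$ controllable and $\operatorname{rank}[B,AB]=2m\ge4$ is stabilized at any exponential rate by one static Lipschitz feedback. The result fails with one input, and it fails without convexity. In an example, our policy stabilizes with probability one, while every parameter-independent Lyapunov function certifies an arbitrarily small probability.

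**Index Terms:** Learning for control, Lyapunov methods, robust stabilization, stability of nonlinear systems.

## I. Introduction

A policy learned offline is often a static map from states to inputs, and the plant on which it runs has uncertain parameters. Long, Cortés, and Atanasov [1] ask for such a policy together with a Lyapunov certificate, so that the closed loop is stable with high probability under every parameter distribution in an ambiguity set. Their method searches for one Lyapunov function shared by most parameter values, and their guarantee is conditional on finding it. This leaves open when a stabilizing policy exists at all.

One expects the policy class itself to be an obstacle. A gain-scheduled controller is told the parameter, and an adaptive controller estimates it, but a static policy has nowhere to store an estimate. In discrete time, memory is indeed necessary in general [2].

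We show that this obstacle is absent for a large class of continuous-time systems. A feedback that oscillates finely in the state has an average effect that depends on how fast the plant crosses the oscillations. It therefore senses the plant's velocity. Nested oscillations sense derivatives of the velocity as well, and these determine the plant up to matched terms. The main difficulties arise at forced equilibria, where the unactuated velocity vanishes and topological obstructions appear. Convexity and a second input allow us to overcome them.

The **contributions** are as follows.

- We prove that a scheduled control Lyapunov function (Definition IV.1) yields one static, locally Lipschitz policy that globally stabilizes every plant (Theorem VI.2). This holds for the analytic multi-input systems of Assumptions 1–3, with any number of parameters in a compact convex set of any size.
- For compact convex linear families with a fixed $B$ and $\operatorname{rank}[B,AB]=2m\ge4$, we show that controllability of each member suffices (Theorem VI.1).
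- Under the same hypotheses, we obtain a policy and a parameter-dependent certificate that meet the distributionally robust stability requirement of [1] (Corollary VI.3).
- We show that neither the second input nor convexity can be dropped, that the policy cannot in general be $C^1$ at the origin, and that the certificate must in general depend on the parameter (Section VII).

These are existence results for exact state measurements. We do not bound the Lipschitz constant of the policy.

## II. Related Work

This section places the results among earlier work on robust stabilization and on oscillatory control.

**Robust and Simultaneous Stabilization.** Neural Lyapunov methods [3] and their distributionally robust version [1] use a certificate that depends on the state alone. Petersen [4] compared notions of controllability and stabilizability for uncertain linear systems, and Wei [5] identified patterns of uncertain entries for which a constant gain suffices. The closest work on nonlinear static feedback is by Ho-Mock-Qai and Dayawansa [6], [7]. They obtain Lyapunov stability, without attraction, for countable families, and asymptotic stability for certain pairs of systems. For general finite linear families they use time-varying feedback.

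Controllers with memory are known to handle very large families [8]. Shakouri *et al.* [2] recently showed that nonlinear dynamic feedback stabilizes every compact set of stabilizable discrete-time linear systems, and that both nonlinearity and dynamics are needed in general. Zeng *et al.* [9] and Fujinami *et al.* [10] study how memory enlarges the families that a linear controller can stabilize. Our policies use neither memory nor time, and they treat a continuum of plants.

**Oscillatory and Ensemble Control.** Generating Lie brackets by fast oscillations is classical [11], [12]. Scheinker and Krstić [13] use time-periodic oscillations to stabilize systems with unknown control directions. Ensemble control [14], [15] combines brackets with polynomial approximation to produce parameter-dependent effects from one open-loop input, and Lemma V.3 adapts that idea to feedback. Successive spatial corrugations are borrowed from convex integration [16]. The use of iterated Lie derivatives in Lemma V.4 follows nonlinear observability theory [17].

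## III. Background

This section fixes notation and recalls two standard facts.

### A. Notation

We write $|\cdot|$ for the Euclidean norm. Smooth means $C^\infty$, and a function on a set that is not open is smooth if it extends smoothly to a neighborhood. We write $O'\Subset O$ if $\overline{O'}$ is a compact subset of $O$. A *cutoff* for a compact set in an open set is a smooth $[0,1]$-valued function that equals one near the former and has compact support in the latter.

A *field* is a smooth vector field $X(x,\xi)$ in $x$, with parameter $\xi$. The derivative of $g$ along $X$ is $\partial_Xg=D_xg\,X$.

For $0<\delta<1$, let $\theta_\delta(s)=\theta(\log s/\log\delta)$, where $\theta:\mathbb R\to[0,1]$ is smooth, zero on $(-\infty,1]$, and one on $[2,\infty)$. With $\theta_\delta(0)=1$,
$$\theta_\delta=1\text{ on }[0,\delta^2],\qquad \theta_\delta=0\text{ on }[\delta,\infty),\qquad s|\theta_\delta'(s)|\le C/|\log\delta|. \tag{1}$$

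### B. Approximation and Index

A smooth function is *determined by* a set $H$ of smooth functions if it has equal values at any two points where all members of $H$ do. By the Stone–Weierstrass theorem, such a function is, on each compact set, a uniform limit of polynomials in finitely many members of $H$.

An asymptotically stable equilibrium of a locally Lipschitz vector field on $\mathbb R^n$ has topological index $(-1)^n$ [18, §52].

## IV. Problem Formulation

Consider $\dot x=f(x)+W(x)\xi+Bu$, where $\xi\in\Xi\subset\mathbb R^k$ is constant and unknown, $u\in\mathbb R^m$, and $B$ is a known constant matrix of rank $m$. Choose linear coordinates $x=(y,z)\in\mathbb R^p\times\mathbb R^m=\mathbb R^n$ in which
$$\dot y=v(x,\xi),\qquad \dot z=w(x,\xi)+u. \tag{2}$$
Let $A(\xi)=D_x(v,w)(0,\xi)$. We identify $e\in\mathbb R^m$ with $(0,e)$ and call such vectors *vertical*. Points with $v=0$ are *forced equilibria*.

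**Assumption 1 (Model).** The maps $f$ and $W$ are real analytic on $\mathbb R^n$ and vanish at $0$. The set $\Xi$ is compact and convex, and $m\ge2$.

**Assumption 2 (Accessibility).** For each $\xi\in\Xi$, the pair $(A(\xi),B)$ is controllable, and the Lie algebra generated by the vector fields $v(\cdot,z,\xi)$, $z\in\mathbb R^m$, has rank $p$ at every $y\in\mathbb R^p$.

**Assumption 3 (Rank at forced equilibria).** The matrix $D_zv(x,\xi)$ is injective whenever $v(x,\xi)=0$.

For linear systems, Assumption 2 is just controllability, and Assumption 3 reads $\operatorname{rank}[B,AB]=2m$. Assumption 3 always holds when $z$ consists of velocities whose positions belong to $y$, as in mechanical models. The model of [1], in which $f$ and $W$ also depend on the input, takes the form (2) when that input is a measured state $z$ with commanded rate.

Write $\xi\sim\xi'$ if $v(\cdot,\xi)\equiv v(\cdot,\xi')$, so that the two plants differ by a matched term. A function of $(x,\xi)$ is *admissible* if it is unchanged when $\xi$ is replaced by any $\xi'\sim\xi$.

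**Definition IV.1 (Scheduled control Lyapunov function).** A smooth admissible $V:\mathbb R^n\times\Xi\to\mathbb R$ is a *scheduled CLF with rate $\gamma\ge0$* if each $V(\cdot,\xi)$ is positive definite and radially unbounded, and
$$x\ne0,\quad \nabla_zV=0\quad\Longrightarrow\quad \nabla_yV^\top v<-\gamma V. \tag{3}$$
We also require that its quadratic Taylor part $x^\top Q_1(\xi)x$ be positive definite and satisfy (3) for the linearization of (2).

This is the usual certificate of stabilizability by a controller that knows $\xi$. Admissibility is natural because (3) involves only $v$.

**Problem 1 (Static robust stabilization).** Given a scheduled CLF, find one policy $u=\pi(x)$ that makes the origin of (2) globally asymptotically stable for every $\xi\in\Xi$, together with a Lyapunov certificate.

## V. Removing the Parameter from a Feedback Law

This section removes the parameter from a feedback law on a compact set of nonzero states. Assumptions 1–3 hold throughout.

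A *law* is a smooth admissible map $a:(\mathbb R^n\setminus\{0\})\times\Xi\to\mathbb R^m$, with closed loop $X_a=(v,w+a)$. It is *blind at $x$* if $a(x,\cdot)$ is constant. Let $U$ be a smooth real function on the same domain, which will be the logarithm of a certificate. The pair $(a,U)$ is *valid at $x$* if

- **(V1)** $\partial_{X_a}U(x,\xi)<-\gamma$ for all $\xi\in\Xi$;
- **(V2)** $w(x,\xi)+a(x,\xi')\ne0$ whenever $v(x,\xi)=v(x,\xi')=0$.

Where $a$ is blind, (V1) implies (V2).

### A. Approximation of Closed-Loop Flows

Fix a bounded open set $\Omega$ with $0\notin\overline\Omega$. All modifications take place inside $\Omega$. We therefore multiply every field by one fixed cutoff for $\overline\Omega$ in $\mathbb R^n\setminus\{0\}$, which makes the flows $\Phi_t^X$ complete. Define the metric
$$\operatorname{dist}(X,Y)=\sup_{t\in[0,1],\,x,\,\xi}|\Phi^X_t(x,\xi)-\Phi^Y_t(x,\xi)|.$$
Limits of fields refer to this metric. In particular, a limit of limits is a limit.

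We use one criterion repeatedly. If $L$ is a Lipschitz constant of $X$ and $h$ is smooth, then
$$|h|\le\varepsilon,\quad |Y+\partial_Yh-X|\le\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(X,Y)\le3\varepsilon e^{L}. \tag{4}$$
Indeed, a trajectory of $Y$ satisfies $|x(t)-x(0)-\int_0^tX(x(s),\xi)ds|\le3\varepsilon$ for $t\le1$, and Grönwall's inequality applies. Taking $h=0$ shows that uniform limits are limits.

**Lemma V.1 (Transfer of certificates).** *Let $\partial_XU<-\gamma$ on $\overline\Omega\times\Xi$, let $S\subset\Omega$ be compact, and let $\varepsilon>0$. Suppose that $Y=X$ for $x\notin S$ and that $\operatorname{dist}(X,Y)$ is small enough. Then there is a smooth $U'$, equal to $U$ outside a compact subset of $\Omega$, with $|U'-U|\le\varepsilon$ and $\partial_YU'<-\gamma$ on $\overline\Omega\times\Xi$.*

*Proof.* Choose $c>0$ with $\partial_XU\le-\gamma-c$ on $\overline\Omega\times\Xi$, and a cutoff $\chi$ for $S$ in $\Omega$. Put
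$$\bar U=\frac1T\int_0^TU(\Phi^Y_t,\xi)\,dt,\qquad U'=U+\chi(\bar U-U).$$
If $T$ and $\operatorname{dist}(X,Y)$ are small, trajectories of both fields from $\operatorname{supp}\chi$ stay in $\Omega$ up to time $T$. On $\operatorname{supp}\chi$ we then have $|\bar U-U|\le C(T+\operatorname{dist}(X,Y))$ and
$$\partial_Y\bar U=\frac{U(\Phi_T^Y,\xi)-U}{T}\le-\gamma-c+\frac{C\operatorname{dist}(X,Y)}T,$$
with $C$ independent of $T$ and $Y$. Since $Y=X$ on the support of $1-\chi$,
$$\partial_YU'=\chi\,\partial_Y\bar U+(1-\chi)\,\partial_XU+(\partial_X\chi)(\bar U-U).$$
Choose first $T$ and then $\operatorname{dist}(X,Y)$ small. ∎

### B. Sensing the Parameter with Traveling Waves

In the next lemma, $\sigma$ acts as a clock and $\phi$ as a phase. The resulting drift involves their derivatives, although the approximating fields use only their values.

**Lemma V.2 (Drift of a traveling wave).** *Let $\mathcal U\subset\Omega\times\Xi$ be relatively open. Let $\phi,\sigma$ be smooth on $\mathcal U$, with $s:=\partial_X\sigma>0$. Let $\alpha,\beta$ be vertical fields with compact support in $\mathcal U$ and $\partial_\alpha\sigma=\partial_\beta\sigma=0$. Then*
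$$X+\frac{(\partial_\alpha\phi)\beta+(\partial_\beta\phi)\alpha}{s} \tag{5}$$
*is a limit of fields $X+g_1(\phi,\sigma)\alpha+g_2(\phi,\sigma)\beta$ with smooth $g_1,g_2$.*

*Proof.* Put $\vartheta=2\sigma/\varepsilon^2-\phi$, $\bar\alpha=\alpha/s$, and $Y=X+(2/\varepsilon)\cos\vartheta\,\alpha$. Define
$$h_1=-\varepsilon\sin\vartheta\,\bar\alpha,\qquad h_2=-\frac{\varepsilon^2}{4s}\big[\sin2\vartheta\,(\partial_\alpha\phi)\bar\alpha+\cos2\vartheta\,\partial_\alpha\bar\alpha\big].$$
Since $\partial_Y\vartheta=2s/\varepsilon^2-(2/\varepsilon)\cos\vartheta\,\partial_\alpha\phi+O(1)$, we get
$$\begin{aligned}
\partial_Yh_1&=-\tfrac2\varepsilon\cos\vartheta\,\alpha+(1+\cos2\vartheta)(\partial_\alpha\phi)\bar\alpha-\sin2\vartheta\,\partial_\alpha\bar\alpha+O(\varepsilon),\\
\partial_Yh_2&=-\cos2\vartheta\,(\partial_\alpha\phi)\bar\alpha+\sin2\vartheta\,\partial_\alpha\bar\alpha+O(\varepsilon).
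\end{aligned}$$
By (4) with $h=h_1+h_2$, the fields $Y$ converge to $X+(\partial_\alpha\phi)\alpha/s$ as $\varepsilon\to0$.

The drift in (5) is the sum of two drifts of this form, with data $(\alpha+\beta,\phi/2)$ and $(\alpha-\beta,-\phi/2)$. Replace them by waves one after the other, each time absorbing the other term into $X$. This does not change $s$. ∎

For a set $H$ of smooth functions on $\mathcal U$, let $\mathcal D(H)$ denote the functions that are determined by $H$ and have compact support in $\mathcal U$.

**Lemma V.3 (Removing one measurement).** *Suppose that every compact subset of $\mathcal U$ has a cutoff in $\mathcal D(H)$. Let $e\in\mathbb R^m$, and let $\phi,\sigma$ be determined by $H$, with $\partial_e\sigma=0$ and $\partial_X\sigma>0$ on $\mathcal U$. Put $\psi=\partial_e\phi/\partial_X\sigma$. For every $c\in\mathcal D(H\cup\{\psi\})$, the field $X+ce$ is a limit of fields $X+c'e$ with $c'\in\mathcal D(H)$.*

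*Proof.* Apply Stone–Weierstrass on the support of a cutoff for $\operatorname{supp}c$, and multiply by that cutoff. This reduces the claim to $c=\sum_{i=0}^lc_i\psi^i$ with $c_i\in\mathcal D(H)$.

Suppose $l\ge1$, and let $\chi\in\mathcal D(H)$ be a cutoff for $\operatorname{supp}c_l$. Absorb the lower-order terms into $X$, which leaves $\partial_X\sigma$ unchanged. Apply Lemma V.2 with $\alpha=\chi e$ and $\beta=\frac12c_l\psi^{l-1}e$. The drift is exactly $c_l\psi^le$, and the approximating fields have degree at most $l-1$ in $\psi$. Induction on $l$ completes the proof. ∎

Away from forced equilibria, knowledge of the current velocity can now replace knowledge of the parameter.

**Lemma V.4 (From the parameter to the velocity).** *Let $O\subset\Omega$ be open and $\mathcal O=\{(x,\xi)\in O\times\Xi:v\ne0\}$. Let $X$ have $y$-component $v$ on $O$. Let $d$ be an admissible vertical field with compact support in $\mathcal O$. Then $X+d$ is a limit of fields $X+d'$, where $d'$ is vertical, has compact support in $\mathcal O$, and is determined by $(x,v)$.*

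*Proof.* Consider sets $H$ of smooth functions on $\mathbb R^n\times\Xi$ that contain the components of $x$ and $v$. Call $H$ *removable* if the conclusion holds for every such $X$ and every vertical $d$ that is determined by $H$ and has compact support in $\mathcal O$. The set $\{x,v\}$ is removable. By Stone–Weierstrass and a cutoff in $(x,v)$, so is the union of an increasing sequence of removable sets.

Let $H$ be removable and $\phi\in H$. We claim:

(a) $H\cup\{\partial_e\phi\}$ is removable for every unit vector $e\in\mathbb R^m$;

(b) $H\cup\{v^\top\nabla_y\phi\}$ is removable if $\phi$ does not depend on $z$.

Let $d$ be determined by the enlarged set. Take a partition of unity in the variable $v$ and an orthonormal basis of $\mathbb R^m$, containing $e$ in case (a). Then $d$ is a finite sum of terms $cb$, where $b$ is a basis vector and $c$ has compact support in a set
$$\mathcal U=\{(x,\xi)\in O\times\Xi:\nu^\top v>\rho\},\qquad \nu\in\mathbb R^p,\ \rho>0.$$
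It suffices to replace one such term by vertical fields that are determined by $H$ and compactly supported in $\mathcal U$, since the other terms can be absorbed into $X$. Functions of $(x,v)$ provide the cutoffs in $\mathcal U$. Put $\sigma=\nu^\top y$, so that $s=\partial_X\sigma=\nu^\top v$ is determined by $H$.

For (a) with $b=e$, apply Lemma V.3. For (a) with $b\perp e$, let $\chi(x,v)$ be a cutoff for $\operatorname{supp}c$. Apply Lemma V.2 with $\alpha=cse$, $\beta=\chi b$, and phase $e^\top z$. The drift is $cb$. It is replaced by a term along $e$, which was just treated, and a term determined by $H$.

For (b), apply Lemma V.3 with direction $b$, phase $b^\top z$, and clock $\sigma+\varepsilon\phi$. For small $\varepsilon>0$, this clock has positive derivative on $\mathcal U$. The function $\psi=(s+\varepsilon v^\top\nabla_y\phi)^{-1}$ and $H$ together determine $v^\top\nabla_y\phi$. This proves the claim.

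If $\phi\in H$ is analytic in $z$, its $z$-derivatives of all orders determine the function $\phi(y,z_0,\xi)$ for each fixed $z_0$. Hence (a) gives:

(c) some removable set contains both $H$ and $\phi(y,z_0,\xi)$.

Let $Y_z=v(\cdot,z,\xi)$, a field on $\mathbb R^p$. Let $\mathcal G$ be the countable set of functions
$$\partial_{Y_{z_1}}\cdots\partial_{Y_{z_j}}y_i,\qquad j\ge0,\quad z_1,\dots,z_j\in\mathbb Q^m.$$
By (b) and (c), some removable set contains $\mathcal G$. It remains to show that $\xi\sim\xi'$ whenever all members of $\mathcal G$ agree at $(y,\xi)$ and $(y,\xi')$. Every admissible $d$ is then determined by this removable set.

By Assumption 2 and continuity, there are iterated brackets $Z_1,\dots,Z_p$ of the $Y_z$, with rational $z$, that are independent at $(y,\xi)$. Their components, and the functions $\partial_{Z_i}g$ for $g\in\mathcal G$, lie in the linear span of $\mathcal G$. Suppose that $g(\cdot,\xi)$ and $g(\cdot,\xi')$ have the same $j$-jet at $y$ for all $g\in\mathcal G$. Solving the equations $Z_i^\top\nabla g=\partial_{Z_i}g$ shows that their gradients have the same $j$-jet. By induction, all jets agree.

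The components of $Y_z$ belong to $\mathcal G$ and are analytic. Thus $v(\cdot,z,\xi)\equiv v(\cdot,z,\xi')$ for rational $z$, and hence for all $z$. ∎

### C. Separating the Control Terms

Different terms of a law will need different clocks. The next lemma places them in disjoint parts of the state space.

**Lemma V.5 (Sharing the state space).** *Let $X$ have $y$-component $v$ on $\Omega$. Let $d_0,\dots,d_J$ be vertical fields with compact support in $\{x\in\Omega,\ v\ne0\}$. Then $X+\sum_jd_j$ is a limit of fields $X+\sum_j\rho_j(y)d_j$, where the smooth functions $\rho_j$ have pairwise disjoint supports.*

*Proof.* Let $\Theta(y)=\sum_{i=1}^p2^i\cos y_i$. For $\omega\ne0$, the analytic function $t\mapsto\Theta(y+t\omega)$ is not constant, because the amplitude $2^i$ of the last index with $\omega_i\ne0$ exceeds the sum of the earlier amplitudes. It therefore has finitely many critical points in $[0,1]$.

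Choose smooth $1$-periodic functions $q_j$ with mean one and disjoint supports, and put $\varrho_j=q_j(\Lambda\Theta)$. Then
$$\int_0^1\varrho_j(y+t\omega)\,dt\to1\qquad\text{as }\Lambda\to\infty. \tag{6}$$
To see this, remove short intervals around the critical points and integrate by parts on the rest, using the bounded primitive of $q_j-1$. The same intervals work for nearby $(y,\omega)$. By periodicity and compactness, (6) is uniform for $y\in\mathbb R^p$ and $\omega$ in a compact subset of $\mathbb R^p\setminus\{0\}$.

Let $G_j(y,\omega)=\int_0^1(1-t)\varrho_j(y+t\omega)dt$, so that
$$\omega^\top\nabla_yG_j=\int_0^1\varrho_j(y+t\omega)dt-\varrho_j(y).$$
Take $\rho_j(y)=\varrho_j(y/\eta)$, $Y=X+\sum_j\rho_jd_j$, and $h=\eta\sum_jG_j(y/\eta,v)d_j$. For fixed $\Lambda$,
$$Y+\partial_Yh=X+\sum_j\Big(\int_0^1\varrho_j(y/\eta+tv)\,dt\Big)d_j+O(\eta).$$
Choose $\Lambda$ large, then $\eta$ small, and apply (4). ∎

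### D. Crossing the Forced Equilibria

Lemmas V.4 and V.5 require $v\ne0$. We now make the law independent of the parameter where $v$ is very small. Trajectories cross this region so quickly that a small correction repairs the certificate.

**Lemma V.6 (Agreement at forced equilibria).** *Let $(a,U)$ be valid on $\overline\Omega$, let $\Omega_1\Subset\Omega$ be open, and let $\varepsilon>0$. There is a pair $(a',U')$, valid on $\overline\Omega$ and equal to $(a,U)$ outside a compact subset of $\Omega$, with $|U'-U|\le\varepsilon$. Moreover, for some smooth $\pi_0(x)$ and some $\delta>0$:*

*(i) $X_{\pi_0}\ne0$ on $\overline\Omega\times\Xi$;*

*(ii) $a'=\pi_0$ whenever $x\in\Omega_1$ and $|v|\le\delta^2$;*

*(iii) $a'=\pi_0$ at every $x$ where $a$ is blind.*

*Proof.* By (V2) and compactness, there is $\rho>0$ such that $w(x,\xi)+a(x,\xi')\ne0$ whenever $x\in\overline\Omega$, $v(x,\xi)=0$, and $|v(x,\xi')|\le\rho$. Both $\Xi$ and $\xi\mapsto|v(x,\xi)|$ are convex. Gluing locally constant choices with a partition of unity therefore gives a smooth $\hat\xi:\mathbb R^n\to\Xi$ with
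$$|v(x,\hat\xi(x))|\le\min_{\xi\in\Xi}|v(x,\xi)|+\rho.$$
For $\kappa\in[0,1]$, put $a_\kappa(x,\xi)=a(x,(1-\kappa)\xi+\kappa\hat\xi(x))$, and let $\pi_0=a_1$. For $x\in\overline\Omega$,
$$v(x,\xi)=v(x,\xi')=0\quad\Longrightarrow\quad w(x,\xi)+a_\kappa(x,\xi')\ne0. \tag{7}$$
This gives (i). Let $\chi_1$ be a cutoff for $\overline{\Omega_1}$ in $\Omega$, and define $a'=a_\kappa$ with $\kappa=\chi_1(x)\theta_\delta(|v|)$. Then $a'$ is a law that satisfies (V2), (ii), and (iii).

It remains to construct $U'$. Dots denote derivatives along $X_{a'}$ on $\overline\Omega\times\Xi$, and constants do not depend on $\delta$. The quantity $\dot v=D_xv\,X_{a_\kappa}$ is a fixed smooth function of $(x,\xi,\kappa)$. Where $v=0$, it equals $D_zv\,(w+a_\kappa)$, which is nonzero by (7) and Assumption 3. Hence $|\dot v|\ge c>0$ on a set $\{|v|\le\rho_1\}$. By (1),
$$|v|\,|\ddot v|\le C|v|+C/|\log\delta|.$$
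After decreasing $\rho_1$, and for all small $\delta$, the function $g=v^\top\dot v$ therefore satisfies
$$\dot g=|\dot v|^2+v^\top\ddot v\ge c^2/2\qquad\text{on }\{|v|\le\rho_1\}.$$

Let $\chi_2(x,v)$ be a cutoff for $\operatorname{supp}\chi_1\times\{|v|\le\rho_1/2\}$ in $\Omega\times\{|v|<\rho_1\}$. Set $U'=U-\Lambda\delta\chi_2\arctan(g/\delta)$. Then
$$\dot U'=\dot U-\Lambda\chi_2\frac{\dot g}{1+g^2/\delta^2}+O(\Lambda\delta),$$
and the middle term is nonpositive. Where $a'\ne a$, we have $|v|\le\delta$, so $\chi_2=1$, $|g|\le C\delta$, and $\dot U\le C$. A large $\Lambda$, independent of $\delta$, makes the first two terms sum to at most $-\gamma-1$ there. Where $a'=a$, the inequality $\dot U<-\gamma$ holds with a uniform margin. Taking $\delta$ small gives (V1) and $|U'-U|\le\varepsilon$. ∎

### E. Local Conversion

We now combine the lemmas. The second input enters here: one actuated coordinate can serve as a clock while another carries the wave.

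**Proposition V.7 (Local removal of the parameter).** *Let $(a,U)$ be valid on $\overline\Omega$, let $K\subset\Omega$ be compact, and let $\varepsilon>0$. There is a pair $(a',U')$, valid on $\overline\Omega$ and equal to $(a,U)$ outside a compact subset of $\Omega$, such that $|U'-U|\le\varepsilon$ and $a'$ is blind on $K$ and wherever $a$ is blind.*

*Proof.* Choose open sets $K\subset\Omega_2\Subset\Omega_1\Subset\Omega$. Apply Lemma V.6 with tolerance $\varepsilon/2$, and call the resulting pair $(a,U)$ again. Let $\chi$ be a cutoff for $K$ in $\Omega_2$, and let $\chi'$ be a cutoff for $\overline{\Omega_2}$ in $\Omega_1$. Write $X_a=X+d_0+d$, where
$$X=X_{\pi_0}+(1-\chi')(a-\pi_0),\qquad d_0=(\chi'-\chi)(a-\pi_0),\qquad d=\chi(a-\pi_0).$$
Both $d_0$ and $d$ have compact support in $\{v\ne0\}$. We make three replacements, each with an arbitrarily small error in $\operatorname{dist}$.

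*Step 1.* By Lemma V.4 with $O=\Omega_2$, replace $d$ by a field $d'$ determined by $(x,v)$.

*Step 2.* For each $x\in\Omega_2$, the set $X_{\pi_0}(x,\Xi)$ is compact and convex and excludes $0$. The linear functionals that are positive on it form a nonempty open set. Since $m\ge2$, two of them have independent restrictions to $\mathbb R^m$, and the kernels of these restrictions together span $\mathbb R^m$. A partition of unity in $x$ thus gives $d'=\sum_{j=1}^Jc_je_j$ with the following properties:

- $e_j\in\mathbb R^m$ is a unit vector;
- $c_j$ is determined by $(x,v)$ and has compact support in $\{x\in O_j,\ v\ne0\}$, where $O_j\subset\Omega_2$ is open;
- some linear functional $\tau_j$ satisfies $\tau_j(e_j)=0$ and $\tau_j(X_{\pi_0})>0$ on $\overline{O_j}\times\Xi$.

By Lemma V.5, pass to $X+\rho_0d_0+\sum_j\rho_jc_je_j$. Choose pairwise disjoint open sets $O_j'\subset O_j$, on which $\rho_0=0$, that contain the $x$-supports of the $\rho_jc_j$.

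*Step 3.* Fix $j$. On $\mathcal U=O_j'\times\Xi$, the field is $X_{\pi_0}+\rho_jc_je_j$. For small $\eta>0$, the functions
$$\sigma_0=\tau_j(x),\qquad \sigma_i=\tau_j(x)+\eta y_i\quad(1\le i\le p)$$
are constant along $e_j$ and have positive derivatives along $X_{\pi_0}$. The functions $\psi_i=1/\partial_{X_{\pi_0}}\sigma_i$ determine $v$, because $\eta v_i=\psi_i^{-1}-\psi_0^{-1}$. Hence $\rho_jc_j\in\mathcal D(\{x,\psi_0,\dots,\psi_p\})$. Apply Lemma V.3 with phase $e_j^\top z$ to remove $\psi_p,\dots,\psi_0$ in turn. This replaces $\rho_jc_j$ by a function $c_j'(x)$ with compact support in $O_j'$.

After this is done for every $j$, the field is $X_{a'}$ with
$$a'=\pi_0+\big[1-\chi'+\rho_0(\chi'-\chi)\big](a-\pi_0)+\sum_jc_j'(x)e_j.$$
This law equals $a$ outside $\Omega_1$. It is blind on $K$ and, by Lemma V.6(iii), wherever the original law was blind. Lemma V.1 with tolerance $\varepsilon/2$ supplies $U'$ satisfying (V1). On each $O_j'$ the law is blind, so (V2) holds there. Elsewhere $a'=a$ on $\{v=0\}$, so (V2) is inherited. ∎

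## VI. Global Stabilization by a Static Policy

This section applies Proposition V.7 on annuli. The linear case comes first, since it also provides the behavior near the origin in the nonlinear case.

### A. Linear Systems

Suppose that a smooth, positive, admissible $V$ satisfies (3) on a compact set of nonzero states. By compactness, for every sufficiently large $M$ the following hold on that set:
$$\nabla V^\top(v,w)+\gamma V<M|\nabla_zV|^2, \tag{8}$$
$$|w(x,\xi)|<M|\nabla_zV(x,\xi')|\quad\text{if }v(x,\xi)=v(x,\xi')=0. \tag{9}$$
For (9), note that (3) forces $\nabla_zV\ne0$ where $v=0$. These inequalities imply that the pair $(-M\nabla_zV,\log V)$ is valid.

**Theorem VI.1 (Convex families of controllable systems).** *Let $B\in\mathbb R^{n\times m}$ with $m\ge2$, and let $\mathcal A\subset\mathbb R^{n\times n}$ be compact and convex. Suppose that $(A,B)$ is controllable and $\operatorname{rank}[B,AB]=2m$ for every $A\in\mathcal A$. For every $\gamma>0$, there are a constant $C$ and a globally Lipschitz $\pi:\mathbb R^n\to\mathbb R^m$, smooth away from $0$, such that all solutions of $\dot x=Ax+B\pi(x)$ satisfy*
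$$|x(t)|\le Ce^{-\gamma t/2}|x(0)|\qquad\text{for all }A\in\mathcal A,\ t\ge0.$$

*Proof.* Assumptions 1–3 hold with $\xi=A$. The construction below works for any affine parametrization $A(\xi)$ and any $\gamma\ge0$.

Let $\tilde A(\xi)$ be $A(\xi)$ with its last $m$ rows set to zero. Let $Q_0(\xi)\succ0$ be the stabilizing solution of
$$\tilde A^\top Q+Q\tilde A+\gamma Q-QBB^\top Q+I=0.$$
It exists by controllability, is admissible, and is smooth by the implicit function theorem. The function $V_0=x^\top Q_0x$ satisfies (3). Choose $M_0$ so that (8) and (9) hold on the unit sphere. By homogeneity, $P_0=(-M_0\nabla_zV_0,\log V_0)$ is valid at every $x\ne0$.

Call a pair *self-similar* if $a(4x,\xi)=4a(x,\xi)$ and $U(4x,\xi)=U(x,\xi)+\log16$. Such a pair is valid at $x$ if and only if it is valid at $4x$. The pair $P_0$ is self-similar.

Apply Proposition V.7 to $P_0$ with
$$K=\{1\le|x|\le2\},\qquad \Omega=\{3/4<|x|<3\}.$$
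The sets $4^l\Omega$, $l\in\mathbb Z$, are disjoint. Copying the modification to each of them gives a valid self-similar pair $P_1$. Repeat the operation on $P_1$ with
$$K=\{2\le|x|\le4\},\qquad\Omega=\{3/2<|x|<6\}.$$
This gives a valid self-similar pair $P_2=(\pi,U)$ whose law is blind everywhere.

Set $\pi(0)=0$. Self-similarity bounds $D\pi$, so $\pi$ is globally Lipschitz. It also shows that $e^U$ lies between two positive multiples of $|x|^2$. The estimate follows from (V1). ∎

### B. Nonlinear Systems

**Theorem VI.2 (Static policies from scheduled certificates).** *Let Assumptions 1–3 hold, and let $V$ be a scheduled CLF with rate $\gamma\ge0$. There is a locally Lipschitz policy $\pi:\mathbb R^n\to\mathbb R^m$, smooth away from $0$, that makes the origin of (2) globally asymptotically stable and locally exponentially stable for every $\xi\in\Xi$. Moreover, there is a certificate $V^*(x,\xi)$, smooth for $x\ne0$, with $C^{-1}V\le V^*\le CV$ for some $C$ and*
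$$\nabla_xV^{*\top}\big(f(x)+W(x)\xi+B\pi(x)\big)<-\gamma V^*\qquad\text{for all }x\ne0,\ \xi\in\Xi. \tag{10}$$

*Proof.* The linearization satisfies Assumptions 1–3. Let $Q_0$, $M_0$, $P_0$, $P_1$, $P_2$ be the objects constructed for it above. Functions admissible for the linearization are also admissible for (2).

*Step 1: the certificate near the origin.* For a linear system and a form $x^\top Qx$ with $Q\succ0$, the substitution $\zeta=Qx$ turns (3) into
$$\zeta^\top(2AQ^{-1}+\gamma Q^{-1})\zeta<0\qquad\text{for all }\zeta\ne0\text{ with }B^\top\zeta=0.$$
As is well known [19], this condition is convex in $Q^{-1}$. Hence every $Q_\kappa=((1-\kappa)Q_0^{-1}+\kappa Q_1^{-1})^{-1}$, $\kappa\in[0,1]$, satisfies it. By compactness, these forms satisfy (8) for the linearization with one $M$ and a margin $c|x|^2$.

Let $\chi$ be a cutoff for $\{|x|\le1\}$ in $\{|x|<2\}$. Put $\kappa(x)=1-\theta_\delta(|x|)$ and
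$$\tilde V=x^\top Q_{\kappa(x)}x+(1-\chi(x/\delta))(V-x^\top Q_1x).$$
Then $\tilde V=V$ for $|x|\ge2\delta$, and $\tilde V=V_0$ for $|x|\le\delta^2$. By (1), uniformly on $0<|x|\le2\delta$ as $\delta\to0$,
$$\tilde V=x^\top Q_\kappa x+o(1)|x|^2,\qquad\nabla\tilde V=2Q_\kappa x+o(1)|x|,\qquad(v,w)=Ax+o(1)|x|.$$
For small $\delta$, inequality (8) therefore holds for $\tilde V$ on this set. Thus $\tilde V$ is admissible, satisfies (3) everywhere, and lies between two positive multiples of $V$.

*Step 2: a global valid pair.* The rescaled drift $\lambda^{-1}(v,w)(\lambda x,\xi)$ converges to $A(\xi)x$ uniformly on compact sets as $\lambda\to0$. By compactness of the unit sphere and of $\Xi$, inequalities (8) and (9) therefore hold for (2), with $V_0$ and $M_0$, on a punctured ball. Choose a smooth $M(x)$ that equals $M_0$ near $0$ and is large enough elsewhere. The pair $(-M\nabla_z\tilde V,\log\tilde V)$ is valid at every $x\ne0$ and equals $P_0$ near $0$.

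*Step 3: blindness near the origin.* Let $(a_H,U_H)$ equal $P_2$ on $0<|x|\le3/2$, $P_1$ on $3/2\le|x|\le3$, and $P_0$ on $|x|\ge3$. The pieces agree near the two spheres, so this pair is smooth and valid for the linearization. For small $\lambda$, replace the pair of Step 2 on $0<|x|\le3\lambda$ by
$$\big(\lambda a_H(x/\lambda,\xi),\ U_H(x/\lambda,\xi)+2\log\lambda\big).$$
The result is smooth, because this rescaling leaves $P_0$ unchanged.

On this ball, self-similarity and compactness give $|\nabla U|\le C/|x|$ and a margin in (V1) for the linearization, both independent of $\lambda$. The nonlinear terms are $O(|x|^2)$, so they change the derivative of $U$ by $O(\lambda)$. Hence (V1) holds for (2), with a uniform margin, when $\lambda$ is small.

The law is blind for $|x|\le\lambda$, so (V2) holds there. If (V2) failed on $\lambda\le|x|\le3\lambda$ along a sequence $\lambda\to0$, rescaling and passing to a limit would contradict (V2) for $a_H$ and the linearization. The pair is therefore valid for small $\lambda$.

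*Step 4: blindness everywhere.* For $j=0,1,2,\dots$, apply Proposition V.7 with tolerance $2^{-j}$ and
$$K=\{2^j\lambda\le|x|\le2^{j+1}\lambda\},\qquad\Omega=\{2^{j-1}\lambda<|x|<2^{j+2}\lambda\}.$$
Each compact set is modified finitely often, and the ball $|x|\le\lambda/2$ is never modified. The result is a valid pair $(\pi,U)$ that is blind everywhere. With $\pi(0)=0$, the policy is Lipschitz near the origin by Step 3.

The function $V^*=e^U$, extended by zero at the origin, is comparable to $V$ and satisfies (10). This gives global asymptotic stability. The uniform margin in Step 3 gives local exponential stability. ∎

### C. Distributionally Robust Stabilization

Given samples $\xi_1,\dots,\xi_N$, let $\mathcal M_N^r$ be the $1$-Wasserstein ball of radius $r$ about their empirical distribution, among distributions on $\mathbb R^k$.

**Corollary VI.3 (Distributionally robust stability).** *Under the hypotheses of Theorem VI.2, the policy $\pi$ is globally asymptotically stabilizing with probability one under every distribution supported on $\Xi$. If $\epsilon\in(0,1)$ and $\Xi$ contains the closed balls of radius $r/\epsilon>0$ about the samples, then*
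$$\inf_{\mathbb P\in\mathcal M_N^r}\mathbb P(\text{the origin is globally asymptotically stable})\ge1-\epsilon.$$

*Proof.* The first claim is immediate. Every $\mathbb P\in\mathcal M_N^r$ satisfies $\mathbb E_{\mathbb P}\min_i|\xi-\xi_i|\le r$. Markov's inequality gives $\mathbb P(\xi\notin\Xi)\le\epsilon$. ∎

**Remark VI.4 (Neural representation).** On a compact set of nonzero states, the strict inequality (10) survives uniform approximation of $\pi$ and $C^1$ approximation of $V^*$. Networks with $\tanh$ activations provide such approximations [20]. The decrease condition outside a small ball, as used in [1], can thus be met on all of $\Xi$ once the certificate network receives $\xi$ as an input. The policy network still receives only $x$. •

## VII. Evaluation

This section uses explicit examples to test the hypotheses and to compare Theorem VI.1 with conventional designs.

### A. A Single-Input Family

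Let $y=y_1+iy_2\in\mathbb C$ and $z,u\in\mathbb R$, and consider
$$\dot y=\mu y+bz,\qquad\dot z=u. \tag{11}$$
Let $\Xi\subset\mathbb C^2$ be the convex hull of the point $(\mu,b)=(3+i,1)$ and the arc
$$(\mu,b)=(2ie^{-i\varphi/2},\ ie^{i\varphi/2}),\qquad|\varphi|\le\pi/2.$$
On $\Xi$, we have $\operatorname{Im}\mu>0$ and $\operatorname{Re}b+2\operatorname{Im}b>0$. Thus $b$ and $\mu b$ are independent over $\mathbb R$. Every plant is controllable, and $\operatorname{rank}[B,AB]=2$. All hypotheses of Theorem VI.1 hold except $m\ge2$.

**Proposition VII.1 (One input is not enough).** *No locally Lipschitz policy makes the origin of (11) globally asymptotically stable for all $(\mu,b)\in\Xi$.*

*Proof.* Suppose that $\pi$ does. No closed loop has a nonzero equilibrium, so $\pi(-bz/\mu,z)\ne0$ for $z\ne0$. Substituting $y=y'-bz/\mu$ in the closed-loop field gives $(\mu y',\pi(y'-bz/\mu,z))$. This map is homotopic, without new zeros, to $(\mu y',\pi(-bz/\mu,z))$. Multiplication by $\mu$ preserves orientation, and the index must be $-1$. Hence $z\,\pi(-bz/\mu,z)<0$ for $z\ne0$. On the arc, $b/\mu=e^{i\varphi}/2$, so
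$$z\,\pi(y,z)<0\qquad\text{whenever }|z|=2|y|>0\text{ and }y_1z\le0. \tag{12}$$

Now take $(\mu,b)=(3+i,1)$, and start at $y\ne0$, $z=0$. Let $T$ be the first time at which the trajectory meets the closed set
$$G=\{y_1z\le0,\ |z|\ge2|y|\}.$$
Up to time $T$, we have $y_1z\ge-2|y|^2$, and so
$$\tfrac12\tfrac{d}{dt}|y|^2=3|y|^2+y_1z\ge|y|^2. \tag{13}$$

Suppose $T<\infty$. Then $y(T)\ne0$ and $z(T)\ne0$. If $y_1z=0$ at time $T$, its derivative is $z(z-y_2)>0$. If $|z|-2|y|=0$ at time $T$, its derivative is negative by (12) and (13). In every case, both inequalities defining $G$ hold just before $T$, a contradiction. Hence $T=\infty$, and (13) gives $|y|\to\infty$. ∎

**Remark VII.2 (Convexity is needed).** Consider $\dot y_1=\xi z_1$, $\dot y_2=z_2$, $\dot z=u\in\mathbb R^2$, with $\xi\in\{-1,1\}$. Every hypothesis of Theorem VI.1 holds except convexity. Under any policy, the two closed-loop fields differ by the sign of one component. Their indices are therefore opposite, and no locally Lipschitz policy asymptotically stabilizes both. •

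### B. Comparison with Common Certificates and Smooth Policies

For $0<\omega<1/10$, let $\xi$ be uniform on $[0,1]$, and consider
$$\dot y_1=y_1-\omega y_2+z_1,\qquad\dot y_2=\omega y_1+y_2+\xi z_1,\qquad\dot y_3=z_2,\qquad\dot z=u\in\mathbb R^2. \tag{14}$$
Theorem VI.1 applies, so a static Lipschitz policy stabilizes (14) with probability one.

**Proposition VII.3 (Limits of conventional designs).** *For system (14):*

*(a) Let $V(x)$ be $C^1$ and positive definite. Under any policy, the parameters for which $\dot V<0$ on a punctured neighborhood of $0$ lie in an interval of length $4\omega$.*

*(b) Under any policy that is $C^1$ near $0$, the parameters for which the origin is stable lie in an interval of length $10\omega$.*

*Proof.* (a) Suppose that $V$ works for $\xi_1,\xi_2$ with $\Delta=|\xi_1-\xi_2|>4\omega$. Put $\ell_j=y_2-\xi_jy_1$ and $S=\max_j|\ell_j|$. Then $|y_1|,|y_2|\le2S/\Delta$. Under the parameter $\xi_j$,
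$$\dot\ell_j=\ell_j+\omega(y_1+\xi_jy_2).$$
Hence $|\ell_j|$ has a positive derivative wherever $|\ell_j|=S>0$.

Fix a small closed ball about $0$, and minimize $V$ over its intersection with $\{S\ge c\}$. For small $c>0$, the minimizer lies in the interior of the ball. Choose $j$ with $|\ell_j|=S$ there. A short step along the closed-loop vector for $\xi_j$ stays in the feasible set and decreases $V$, a contradiction.

(b) Let $A_{\rm cl}(\xi)$ be the closed-loop linearization and $p_\xi$ its characteristic polynomial. Put $s_0=1+i\omega$. In $s_0I-A_{\rm cl}(\xi)$, subtract $i$ times the first row from the second. The second row becomes $(0,0,0,i-\xi,0)$, and no other row depends on $\xi$. Thus $p_\xi(s_0)=c_0(1+i\xi)$, with $c_0$ independent of $\xi$.

If the origin is stable, all five roots $\lambda$ of $p_\xi$ have nonpositive real part, and $p_\xi(1)>0$. As $s$ moves vertically from $1$ to $s_0$, each $\arg(s-\lambda)$ increases by at most $\omega$. Hence $p_\xi(s_0)$ is nonzero and has an argument in $[0,5\omega]$. Two stable parameters therefore satisfy $|\arctan\xi_1-\arctan\xi_2|\le5\omega$, which gives $|\xi_1-\xi_2|\le10\omega$. ∎

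As $\omega\to0$, the best probability that a common Lyapunov function can certify tends to zero. The probability attained by a static Lipschitz policy remains one.

## VIII. Conclusions

For the multi-input systems of Assumptions 1–3, a scheduled control Lyapunov function suffices to obtain one static policy that stabilizes the entire convex uncertainty set. For these systems, a failed search for a common Lyapunov function reflects the restriction on the certificate and does not show that the controller needs memory. With a single input, a real obstruction appears already in dimension three.

We do not know whether Assumption 3 can be removed. The construction also uses a known input matrix, large inputs, and very fine spatial oscillations, so it does not cover input saturation or a prescribed level of measurement noise. A natural next question is how large the Lipschitz constant of a static policy must be for a given uncertainty set.
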